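# Trap-Free Gradient-Based Distributed Control and Chordal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed controllers designed by the gradient-flow method often stop at undesired local minima. This paper determines the networks on which a better objective function always removes this defect. We consider semialgebraic target sets that are bounded modulo a linear subspace and are determined by their projections onto the cliques of the network. They may be nonconvex, singular, or disconnected. Objective functions are continuous sums of clique terms that vanish on the target and are uniformly positive away from it. We prove that, in each state dimension, every such target has an objective function without traps if and only if the network is chordal. On a chordal network, a weighted sum of squared distances gives a memoryless, generally discontinuous controller whose Carathéodory solutions all converge to the target. On every other network, we construct one target for which every objective function traps an open set of initial states. That target is nevertheless globally stabilized by a memoryless controller that uses edges of the network in one direction only.

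## I. Introduction

In the gradient-flow method, a coordination task is encoded in an objective function, and each agent descends this function using the states of its neighbors. Sakurama, Azuma, and Sugie [1] showed that the functions with distributed gradients are the sums of terms attached to cliques. They also proposed a sum of squared distances as a canonical objective function; see also [2]. This theory describes the zero set of the function. For nonconvex tasks, other local minima usually remain.

Watanabe, Sakurama, and Ahn [3] took the reduction of undesired equilibria as their design goal. On a class of directed graphs, they use unidirectional edges only in ways that do not increase an objective function of the bidirectional subgraph. Their work raises two questions. When can undesired minima be removed altogether by choosing the objective function well? When they cannot, can unidirectional edges do what no objective function can?

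Answers are known for particular tasks. Navigation functions remove local minima in centralized motion planning [4]. Suitable potentials give almost global convergence for triangulated formations [5] and for synchronization on the circle and on $SO(3)$ [6], [7]. Weighted clique projections converge globally for convex constraints [8], and averaged projections converge locally for nonconvex sets with a regular intersection [9]. In the negative direction, the standard disagreement functions are multistable on long rings over multiply connected manifolds [10], and a class of feedback laws cannot globally stabilize a certain directed formation [11]. These negative results restrict the potential or the feedback law, so they leave open whether a redesign would succeed.

We answer both questions for the targets in Assumption 1 and the objective functions defined in Section III. The contributions are as follows.

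(i) On a chordal graph, we reweight the objective function of [1] so that its equilibrium set is exactly the target. Every Carathéodory solution, and every sampled trajectory with a suitable step, converges to a target point. We also construct a continuously differentiable objective function with no undesired local minimizer.

(ii) On each non-chordal graph, we construct a target for which every objective function has a trap. The clique terms may be nonsmooth, may change sign, and may depend on absolute positions. Together with (i), this shows that chordality is necessary and sufficient.

(iii) We globally stabilize the target in (ii) over an acyclic network of unidirectional edges. Such edges can therefore outperform every gradient design, but only if descent of a common objective function is given up.

The idea behind (i) is a continuous counterpart of backtrack-free search in tree-structured constraint problems [12], [13]. The construction in (ii) is inspired by twisted states on rings [10].

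Section II fixes the notation, and Section III states the problem. Section IV presents the main result, Section V applies it to directed networks, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Notations and Definitions

Let $\mathcal N=\{1,\dots,n\}$, and let $\|\cdot\|$ be the Euclidean or Frobenius norm. For $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ and $S\subset\mathcal N$, write $X_S=[x_j]_{j\in S}$. For a set $\mathcal T\subset\mathbb R^{d\times n}$, write $\mathcal T_S=\{X_S:X\in\mathcal T\}$.

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. We use three standard facts [14].

- Sets defined from semialgebraic sets by quantifiers are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function on $(0,t_0)$ is, after reducing $t_0$, of class $C^1$ with a derivative of constant sign.

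### B. Graph Theory

An edge $(i,j)$ means that agent $i$ observes agent $j$. It is *bidirectional* if $(j,i)$ is also an edge, and *unidirectional* otherwise. The bidirectional edges of a graph $G$ form the undirected graph $G_{\rm ud}$.

For an undirected graph $G$, let $\mathrm{clq}(G)$ be the set of maximal cliques. Sums over $C$ range over this set. The graph is *chordal* if it has no chordless cycle of length at least four. A chordal graph has a *clique tree* [15], that is, a tree on $\mathrm{clq}(G)$ in which the cliques containing any given node form a subtree.

Fix a root of the clique tree, and let $h(C)$ be the depth of $C$. Let $S_C$ be the intersection of $C$ with its parent, with $S_C=\emptyset$ at the root, and put $R_C=C\setminus S_C$. The subtree property gives

$$i\in R_C\cap C',\quad C'\ne C\quad\Longrightarrow\quad i\in S_{C'},\quad h(C')>h(C).\tag{1}$$

## III. Problem Setting

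### A. Target System

Each agent is a single integrator $\dot x_i=u_i$ in $\mathbb R^d$, where $d\ge1$. A controller is *distributed* if $u_i$ is determined by the current states of agent $i$ and the agents it observes. Until Section V, the graph $G$ is undirected. The task is described by a target set $\mathcal T\subset\mathbb R^{d\times n}$.

**Assumption 1.** The target satisfies the following conditions.

- A1) $\mathcal T=\{X:X_C\in\mathcal T_C\text{ for all }C\in\mathrm{clq}(G)\}$.
- A2) $\mathcal T=\mathcal K+\Gamma$, where $\mathcal K$ is nonempty, compact, and semialgebraic, and $\Gamma$ is a linear subspace of $\mathbb R^{d\times n}$.

We call such a target *admissible* for $G$. Condition A1 says that the task can be written as constraints on cliques. Condition A2 covers compact semialgebraic targets, affine subspaces, and finite collections of formations taken up to translation, rotation, reflection, or permutation.

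### B. Control Objective

An *objective function* for $(G,\mathcal T)$ is a continuous function $V(X)=\sum_Cv_C(X_C)$ such that

$$V=0\ \text{ on }\mathcal T,\qquad \inf\{V(X):\mathrm{dist}(X,\mathcal T)\ge\delta\}>0\quad\text{for all }\delta>0.\tag{2}$$

Nothing is assumed about the individual terms $v_C$. By [1], [2], the clique form covers all $C^1$ functions with distributed gradients. We call $V$ *proper* if it is invariant under translation by $\Gamma$ and tends to infinity with $\mathrm{dist}(X,\mathcal T)$.

A *trap* of $V$ is a nonempty open set, at positive distance from $\mathcal T$, that no continuous path can leave while $V$ is nonincreasing along it. If $V$ has a trap, the gradient-flow method fails on an open set of initial states for every choice of positive gains.

*Problem 1:* Determine the graphs on which every admissible target has an objective function without traps. On these graphs, design a gradient-based distributed controller whose equilibrium set $\Omega$ equals $\mathcal T$ and is globally attractive.

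## IV. Main Result

### A. Controller Design

For positive weights $w_{Ci}$, $i\in C$, put

$$\|Z\|_C^2=\sum_{i\in C}w_{Ci}\|z_i\|^2,\qquad W_i=\sum_{C\ni i}w_{Ci}.$$

For $Y=(Y^C)\in\mathcal Y:=\prod_C\mathcal T_C$, define

$$Q(X,Y)=\frac12\sum_C\|X_C-Y^C\|_C^2,\qquad \mathcal P(X)=\operatorname*{arg\,min}_{Y\in\mathcal Y}Q(X,Y).$$

The sets $\mathcal T_C$ are closed by A2. Thus $Y\in\mathcal P(X)$ means that each $Y^C$ is a point of $\mathcal T_C$ nearest to $X_C$ in the norm $\|\cdot\|_C$. With gains $\kappa_i>0$, consider the controller

$$u_i=-\kappa_i\nabla_iQ(X,Y)=\kappa_i\sum_{C\ni i}w_{Ci}(y_i^C-x_i),\qquad Y\in\mathcal P(X).\tag{3}$$

It is distributed because $Y^C$ is computed from $X_C$. If there are several nearest points, the members of $C$ must use the same one.

A *(Carathéodory) solution* is a locally absolutely continuous curve that satisfies $\dot x_i=u_i$ at almost every time, for some $Y\in\mathcal P(X)$. We call $(X,Y)$ *stationary* if $Y\in\mathcal P(X)$ and $\nabla_XQ(X,Y)=0$. The equilibrium set $\Omega$ consists of all $X$ that belong to a stationary pair.

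For a chordal graph and $0<\varepsilon\le1$, we choose

$$w_{Ci}=\begin{cases}\varepsilon^{3h(C)},&i\in R_C,\\ \varepsilon^{3h(C)-2},&i\in S_C,\end{cases}\qquad V_\varepsilon(X)=\min_{Y\in\mathcal Y}Q(X,Y).\tag{4}$$

These weights have two effects. Each agent mainly follows the clique nearest to the root among those that contain it. Each clique selects its local target mainly according to the agents that it shares with its parent.

**Example 1.** On the path $1$–$2$–$3$, let $d=1$ and $\mathcal T=\{(0,0,0),(1,1,1)\}$. With unit weights, as in [1], the point $(0,\frac12,1)$ is a strict local minimizer, because the two cliques select different targets. With (4) and root $\{1,2\}$, the same selections would balance at $(0,\frac{\varepsilon}{1+\varepsilon},1)$. For $\varepsilon\le\frac12$, however, the second clique selects $(0,0)$ at that point, so the equilibrium disappears.

The general argument rests on two lemmas about the largest residual $M=\max_C\|X_C-Y^C\|$.

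**Lemma 1.** Let $G$ be chordal and $\mathcal T$ admissible. There is $c>0$ such that, for all sufficiently small $\varepsilon$, every stationary pair for the weights (4) satisfies $M\le c\varepsilon$.

*Proof.* See Appendix A. ∎

**Lemma 2.** Let $\mathcal T$ be admissible. There is $\delta>0$, independent of the positive weights $w_{Ci}$, such that no stationary pair satisfies $0<M<\delta$.

*Proof.* See Appendix B. ∎

Because $\delta$ does not depend on the weights, the two lemmas force $M=0$ for small $\varepsilon$.

**Theorem 1.** Let $G$ be chordal and $\mathcal T$ admissible. There is $\varepsilon_0>0$ such that the following hold for all $\varepsilon\in(0,\varepsilon_0]$ and all positive gains.

1. $V_\varepsilon$ is a proper objective function, and the controller (3)–(4) has $\Omega=\mathcal T$.
2. A solution exists on $[0,\infty)$ from every initial state. Every solution has finite length and converges to a point of $\mathcal T$. Every point of $\mathcal T$ is Lyapunov stable.
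3. The same convergence and stability hold for the sampled iteration $x_i^+=x_i+\tau u_i$, provided that $0<\tau\le\min_i(\kappa_iW_i)^{-1}$.

*Proof.* See Appendix C. ∎

The function $V_\varepsilon$ is generally nonsmooth. A regularization of Lasry–Lions type [16] makes it differentiable without creating local minima. Define

$$V_{\varepsilon,\nu}(X)=\frac12\sum_C\min_{\pi}\left\{\int\|X_C-Z\|_C^2\,d\pi(Z)+\nu\|X_C-\bar\pi\|_C^2\right\}.\tag{5}$$

Here $\pi$ ranges over the probability measures on $\mathcal T_C$ with finite second moment, and $\bar\pi$ is the mean of $\pi$.

**Theorem 2.** Under the assumptions of Theorem 1, let $\varepsilon\le\varepsilon_0$ and $0<\nu\le\nu_0:=\min_{C,\,i\in C}w_{Ci}/W_i$. Then $V_{\varepsilon,\nu}$ is a proper objective function of class $C^1$ with no local minimizer outside $\mathcal T$.

*Proof.* See Appendix D. ∎

**Example 2.** Let $\mathcal T$ consist of all rotations and translations of a formation $X^*$ in $\mathbb R^d$. Suppose that $G$ is chordal and that $X^*_{S_C}$ contains $d$ affinely independent points for each non-root clique $C$. Two orientation-preserving rigid motions that agree on such points are equal, so A1 holds. Theorem 1 then gives convergence to the formation from every initial state.

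**Remark 1.** Theorem 1 does not concern Filippov solutions, which may rest at points where nearest targets tie. Some qualification of this kind is unavoidable, since a continuous flow cannot make a disconnected set globally asymptotically stable. The clique tree and $\varepsilon$ are chosen offline, and we give no explicit bound on $\varepsilon_0$ or on the convergence time.

### B. Solution to Problem 1

Suppose now that $G$ has a chordless cycle $1,2,\dots,\ell$ with $\ell\ge4$. Let $\xi_i$ be the first coordinate of $x_i$, and define the gaps

$$z_1=\xi_2-\xi_1,\quad z_2=\xi_3-\xi_2,\quad z_3=\xi_4-\xi_3,\quad z_4=\xi_1-\xi_4.$$

Set

$$\eta=0.24,\qquad (p_1,\dots,p_4)=(2,3,5,7),\qquad (L_1,\dots,L_4)=(100,300,300,100),$$

$$\Lambda_j=p_j\mathbb Z\cap[-L_j,L_j],\qquad A_j=\Lambda_j+[-\eta,\eta].$$

The task asks each gap to take one of finitely many values, within the tolerance $\eta$:

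$$\mathcal T^*=\{X:\ z_j\in A_j\ (j=1,\dots,4),\quad \xi_4=\dots=\xi_\ell\}.\tag{6}$$

Given the equalities, $z_4=\xi_1-\xi_\ell$. Hence all constraints can be placed on edges, and A1 holds. Condition A2 holds with $\Gamma=\{X:\xi_1=\dots=\xi_\ell\}$ and $\mathcal K$ a finite union of polytopes.

**Theorem 3.** If $G$ is not chordal, every objective function for $(G,\mathcal T^*)$ has a trap. Every proper objective function also has a local minimizer outside $\mathcal T^*$.

*Proof.* See Appendix E. ∎

The proof surrounds $\mathcal T^*$ by a fixed wall on which at least two gap constraints are violated. Each violation is then reproduced on its own, and one of the resulting states lies outside the wall. This forces the infimum of the objective function outside the wall to be smaller than its infimum on the wall.

We can now solve Problem 1.

**Theorem 4.** For an undirected graph $G$ and any fixed $d\ge1$, the following are equivalent.

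- (a) $G$ is chordal.
- (b) Every admissible target has an objective function without traps.
- (c) Every admissible target has a proper $C^1$ objective function with no local minimizer outside the target.

*Proof.* Suppose (a) holds. By Theorem 1 and its proof, every state starts a path that converges to $\mathcal T$ with $V_\varepsilon$ nonincreasing. This gives (b), and Theorem 2 gives (c). If (a) fails, Theorem 3 refutes both (b) and (c). ∎

**Remark 2.** Adding edges preserves admissibility. Hence any chordal completion of $G$ suffices for all targets admissible for $G$. In particular, terms involving at most $k+1$ agents suffice when $G$ has treewidth $k$.

**Remark 3.** Condition (2) requires the same value of $V$ on all components of the disconnected set $\mathcal T^*$. The obstruction also occurs for a connected target on a torus. Take $d=1$, $n=\ell=4$, and $L_j=\infty$, and read $\xi_i$ modulo $p_{i-1}p_i$, where $p_0=p_4$. Appendix E applies to the periodic lift, and the target is connected by the Chinese remainder theorem.

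## V. Application to Directed Networks

### A. Limitation of Descent-Based Controllers

The controller of [3] is built so that a function $V_{\rm ud}$, whose gradient is distributed over $G_{\rm ud}$, never increases. The next corollary determines the reach of this principle when $V_{\rm ud}$ satisfies (2).

**Corollary 1.** Let $G$ be a directed graph.

1. If $G_{\rm ud}$ is chordal, every target admissible for $G_{\rm ud}$ can be made the globally attractive equilibrium set without using unidirectional edges.
2. If $G_{\rm ud}$ is not chordal, consider any controller, distributed or not, whose trajectories are continuous and keep some objective function for $(G_{\rm ud},\mathcal T^*)$ nonincreasing. Its trajectories from some nonempty open set remain at positive distance from $\mathcal T^*$.

*Proof.* Apply Theorems 1 and 3 to $G_{\rm ud}$. ∎

### B. Distributed Controller on Unidirectional Edges

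The failure in Corollary 1 is not caused by a lack of information. Keep only the edges

$$(2,1),\qquad (3,2),\qquad (\ell,1),\qquad (i,i+1)\quad(3\le i<\ell),\tag{7}$$

which form an acyclic orientation of the chordless cycle. For a nonempty compact set $F\subset\mathbb R$, let $\mathrm{pr}_F(a)$ be the smallest of the points of $F$ nearest to $a$. Use the controller

$$\dot\xi_i=\mathrm{pr}_{F_i}(\xi_i)-\xi_i\qquad(2\le i\le\ell),\tag{8}$$

and keep all other coordinates at rest. Here

$$F_2=\xi_1+A_1,\qquad F_\ell=\xi_1-A_4,\qquad F_i=\{\xi_{i+1}\}\quad(4\le i<\ell).$$

For agent 3, put $k=\mathrm{pr}_{\mathbb Z\cap[-200,200]}(\xi_4-\xi_2)$ and $r=\max\{0,\eta-\frac12|\xi_4-\xi_2-k|\}$, and set

$$F_3=\left\{\tfrac12(\xi_2+m+\xi_4-m'):\ m\in\Lambda_2,\ m'\in\Lambda_3,\ m+m'=k\right\}+[-r,r].$$

This set is nonempty by (13) in Appendix E.

**Theorem 5.** The controller (8) is distributed over the edges (7) and has equilibrium set $\mathcal T^*$. A Carathéodory solution exists from every initial state, and every such solution converges to a point of $\mathcal T^*$. Every point of $\mathcal T^*$ is Lyapunov stable.

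*Proof.* See Appendix F. ∎

## VI. Conclusions

For admissible targets and objective functions satisfying (2), traps can always be designed away exactly on chordal networks. On these networks, reweighting the standard objective function is enough. On every other network, some target defeats all objective functions but is stabilized by unidirectional interactions.

The target (6) leaves the agents outside the cycle, and all coordinates but the first, unconstrained. We have not shown that chordality remains necessary when only bounded targets are allowed. Deciding whether one given target on a non-chordal graph has a trap-free objective function also remains open.

## Appendix

### A. Proof of Lemma 1

We first show that there is $D>0$ with the following property. For all $S\subset\mathcal N$ and $Z,Z'\in\mathcal T$, some $Z''\in\mathcal T$ satisfies

$$Z''_S=Z_S,\qquad \|Z''-Z'\|\le D(1+\|Z_S-Z'_S\|).\tag{9}$$

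Write $Z=a+\gamma$ and $Z'=a'+\gamma'$ with $a,a'\in\mathcal K$ and $\gamma,\gamma'\in\Gamma$. Apply a fixed linear right inverse of the projection $\Gamma\to\Gamma_S$ to $(\gamma-\gamma')_S$, and call the result $\gamma''$. Then $Z''=a+\gamma'+\gamma''$ satisfies (9), because $\mathcal K$ is bounded.

Let $(X,Y)$ be stationary. Put $E^C=X_C-Y^C$ and $q=|\mathrm{clq}(G)|$. For $i\in R_C$, (1) and (4) give $w_{C'i}\le\varepsilon w_{Ci}$ for every other clique $C'$ containing $i$. Hence $\nabla_iQ=0$ implies $\|x_i-y_i^C\|\le q\varepsilon M$, and so

$$\|E^C_{R_C}\|\le\sqrt n\,q\varepsilon M.\tag{10}$$

Suppose that $C$ has parent $B$, and write $S=S_C$ and $R=R_C$. Extend $Y^B$ to $Z\in\mathcal T$ and $Y^C$ to $Z'\in\mathcal T$. Then $\|Z_S-Z'_S\|\le2M$. Take $Z''$ from (9). Since $Y^C$ is at least as close to $X_C$ as $Z''_C$ is,

$$\varepsilon^{-2}\|E^C_S\|^2\le\varepsilon^{-2}\|E^B_S\|^2+\|X_R-Z''_R\|^2.$$

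It follows that

$$\|E^C_S\|\le\|E^B\|+\varepsilon\bigl(M+D(1+2M)\bigr).$$

Combining this with (10) gives

$$\|E^C\|\le\|E^B\|+c_0\varepsilon(1+M),\qquad c_0=\sqrt n\,q+1+2D.$$

At the root, (10) gives the same bound without the term $\|E^B\|$. Summing along the tree yields $M\le qc_0\varepsilon(1+M)$. Therefore $M\le2qc_0\varepsilon$ whenever $qc_0\varepsilon\le\frac12$. ∎

### B. Proof of Lemma 2

Consider the triples $(w,X,Y)$ such that $w$ is positive and $(X,Y)$ is stationary for $w$. They form a semialgebraic set, so the values of $M$ on this set form a semialgebraic subset of $\mathbb R$.

If the lemma fails, that subset contains an interval $(0,t_0)$. Select a semialgebraic curve $(w(t),X(t),Y(t))$ of such triples with $M=t$. After reducing $t_0$, the curve is $C^1$, and each function

$$\rho_{Ci}(t)=\|x_i(t)-y_i^C(t)\|^2$$

has a derivative of constant sign. Since $0\le\rho_{Ci}(t)\le t^2$, each $\rho_{Ci}$ either vanishes identically or has a positive derivative. At least one does not vanish. Thus

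$$0<\frac12\sum_{C}\sum_{i\in C}w_{Ci}\dot\rho_{Ci}=\langle\nabla_XQ,\dot X\rangle-\sum_C\sum_{i\in C}w_{Ci}\langle x_i-y_i^C,\dot y_i^C\rangle.$$

The first term on the right is zero by stationarity. For each $C$, the function

$$s\mapsto\sum_{i\in C}w_{Ci}(t)\|x_i(t)-y_i^C(s)\|^2$$

has a minimum at $s=t$, because $Y^C(s)\in\mathcal T_C$ and $Y^C(t)$ is a nearest point. Hence the remaining terms are also zero, a contradiction. ∎

### C. Proof of Theorem 1

*Equilibria.* Choose $\varepsilon_0$ so that Lemma 1 applies and $c\varepsilon_0<\delta$. Every stationary pair then has $M=0$, so $X\in\mathcal T$ by A1. Conversely, (3) vanishes on $\mathcal T$. Hence $\Omega=\mathcal T$.

*Compactness.* Let $\hat\Gamma=\{X:X_C\in\Gamma_C\text{ for all }C\}$, a subspace containing $\Gamma$. By A1, $\mathcal T+\hat\Gamma=\mathcal T$. Since $\mathcal T$ lies within a bounded distance of $\Gamma$, we obtain $\hat\Gamma=\Gamma$. Therefore $\sum_C\mathrm{dist}(X_C,\Gamma_C)$ is a norm on $\Gamma^\perp$. It follows that

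$$\mathcal B_a=\{(X,Y)\in\Gamma^\perp\times\mathcal Y:Q(X,Y)\le a\}$$

is compact for every $a\ge0$. The function $V_\varepsilon$ is locally Lipschitz and $\Gamma$-invariant, and its zero set is $\mathcal T$. It is thus a proper objective function.

*A gradient inequality.* Extend $Q$ by $+\infty$ for $Y\notin\mathcal Y$. If $Y\in\mathcal P(X)$ and $Y'\in\mathcal Y$, then

$$Q(X',Y')-Q(X,Y)\ge Q(X',Y')-Q(X,Y')\ge\langle\nabla_XQ(X,Y'),X'-X\rangle.$$

Hence $(\nabla_XQ(X,Y),0)$ is a Fréchet subgradient of the extended function.

We use the nonsmooth Łojasiewicz inequality [17, Theorem 3.1]. Let a semialgebraic function $f$ have a closed domain and be continuous on it. Near any critical point $b$, its subgradients then satisfy $\|v\|\ge\beta|f-f(b)|^\theta$ for some $\beta>0$ and $\theta\in(0,1)$.

Cover $\mathcal B_0$ by finitely many such open neighborhoods. The pairs in $\mathcal B_a$ outside these neighborhoods with $Y\in\mathcal P(X)$ form a compact set, on which $\nabla_XQ\ne0$. By $\Gamma$-invariance, for each $a$ there are thus $\beta>0$ and $\theta\in(0,1)$ such that

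$$\|\nabla_XQ(X,Y)\|\ge\beta V_\varepsilon(X)^\theta\qquad\text{if }V_\varepsilon(X)\le a,\ Y\in\mathcal P(X).\tag{11}$$

*Existence.* By [18], the inclusion $\dot z\in\Phi(z)+f(z)$ has local solutions under the following conditions: $f$ is continuous, $\Phi$ is upper semicontinuous with nonempty compact values, and $\Phi$ is contained in the subdifferential of a convex function.

Put $b_i(Y)=\sum_{C\ni i}w_{Ci}y_i^C$, so that $u_i=\kappa_i(b_i(Y)-W_ix_i)$. The function $\frac12\sum_iW_i\|x_i\|^2-V_\varepsilon(X)$ is a maximum of affine functions of $X$, and $b(Y)$ is a subgradient of it for each $Y\in\mathcal P(X)$. The map $\mathcal P$ is locally bounded and has a closed graph. The cited theorem therefore applies in the variables $x_i/\sqrt{\kappa_i}$.

*Convergence.* Consider a time $t$ at which $X$ and $V_\varepsilon\circ X$ are differentiable and (3) holds with some $Y$. The nonnegative function $s\mapsto Q(X(s),Y)-V_\varepsilon(X(s))$ vanishes at $t$. Hence, almost everywhere,

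$$\frac{d}{dt}V_\varepsilon(X)=-\sum_i\kappa_i\|\nabla_iQ(X,Y)\|^2.\tag{12}$$

While $V_\varepsilon>0$, (11) and (12) give

$$-\frac d{dt}V_\varepsilon^{1-\theta}\ge c_1\|\nabla_XQ\|\ge c_2\|\dot X\|,$$

with positive constants that are uniform on $\{V_\varepsilon\le a\}$. Once $V_\varepsilon=0$, the solution is constant. Its total length is therefore at most $V_\varepsilon(X(0))^{1-\theta}/c_2$. This proves global existence, convergence, and Lyapunov stability. Since $\|\nabla_XQ\|$ is integrable, (11) shows that the limit lies in $\mathcal T$.

*Sampling.* The Hessian of $Q(\cdot,Y)$ is block diagonal with blocks $W_iI$. Thus

$$V_\varepsilon(X^+)\le Q(X^+,Y)\le V_\varepsilon(X)-\frac\tau2\sum_i\kappa_i\|\nabla_iQ(X,Y)\|^2.$$

By (11) and the concavity of $s^{1-\theta}$, each step decreases $V_\varepsilon^{1-\theta}$ by at least a constant times $\|\nabla_XQ\|$. Summing over the steps gives the same conclusions. ∎

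### D. Proof of Theorem 2

A minimizing sequence of measures in (5) has bounded second moments. A subsequence therefore converges weakly, its means converge, and the limit is a minimizer. The expression in braces is affine in $\pi$ plus a strictly convex function of $\bar\pi$. All minimizers thus have the same mean. By the same compactness argument, this mean depends continuously on $X_C$.

Subtracting $(1+\nu)\|X_C\|_C^2$ from the minimum leaves a concave function of $X_C$. The optimal mean provides a continuous selection of its supergradients, so the function is $C^1$. Moreover, $V_{\varepsilon,\nu}$ is $\Gamma$-invariant and

$$V_\varepsilon\le V_{\varepsilon,\nu}\le(1+\nu)V_\varepsilon.$$

Hence it is a proper $C^1$ objective function.

Let $X$ be a local minimizer, with optimal measures $\pi_C$. Let $J$ be the sum of the expressions in braces in (5). No small change of $X$, combined with any change of the measures, can decrease $J$.

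Suppose that some $\pi_C$ is not a point mass. Condition it on a suitable half-space and on the complement, and let $\sigma$ be the difference of the two conditional measures. Then $\sigma$ has total mass zero and first moment $H\ne0$, and $\pi_C+t\sigma$ is a probability measure for small $|t|$. Extend $H$ by zero outside $C$. Replace $X$ by $X+t\nu_0H$ and $\pi_C$ by $\pi_C+t\sigma$. Then $J$ is a quadratic polynomial in $t$, whose coefficient of $t^2$ is

$$(1+\nu)\nu_0^2\sum_{C'}\|H_{C'}\|_{C'}^2+\bigl(\nu-2(1+\nu)\nu_0\bigr)\|H_C\|_C^2.$$

We have

$$\nu_0\sum_{C'}\|H_{C'}\|_{C'}^2=\nu_0\sum_{i\in C}W_i\|H_i\|^2\le\|H_C\|_C^2.$$

The coefficient is therefore at most $(\nu-(1+\nu)\nu_0)\|H_C\|_C^2<0$. This contradicts local minimality.

Hence each $\pi_C$ is a point mass, necessarily at a nearest point $Y^C$. Local minimality in $X$ now gives $\nabla_XQ(X,Y)=0$, and Theorem 1 implies $X\in\mathcal T$. ∎

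### E. Proof of Theorem 3

We first work in $\mathbb R^4$, with indices modulo four. Let $\mathcal T_4=\{\xi:z_j\in A_j\text{ for all }j\}$. We call the elements of $\Lambda_j$ the *labels* of gap $j$. For $j\ne l$,

$$k\in\mathbb Z,\quad |k|\le L_j+L_l-70\quad\Longrightarrow\quad k\in\Lambda_j+\Lambda_l.\tag{13}$$

To see this, choose $m\equiv0\pmod{p_j}$ with $m\equiv k\pmod{p_l}$, within $p_jp_l/2\le17.5$ of $kL_j/(L_j+L_l)$. Both $L_j$ and $L_l$ are at least $(L_j+L_l)/4$, so $|m|\le L_j$ and $|k-m|\le L_l$.

Call a pair of gaps *mixed* if one lies in $\{1,4\}$ and the other in $\{2,3\}$. The bound in (13) is $330$ for a mixed pair, $130$ for $\{1,4\}$, and $530$ for $\{2,3\}$.

Vanishing of a sum on $\mathcal T_4$ does not force its terms to vanish. The next lemma identifies the remaining freedom. For $m\in\Lambda_j$, call $\{(a,b):|b-a-m|<\eta\}$ the *strip* of gap $j$ with label $m$.

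**Lemma 3.** Let $U(\xi)=\sum_{j=1}^4\varphi_j(\xi_j,\xi_{j+1})$ vanish on $\mathcal T_4$, where the $\varphi_j$ are arbitrary real functions. Without changing $U$, the terms can be chosen so that $\varphi_j=\lambda m$ on each strip with label $m$. The constant $\lambda$ is the same for all gaps.

*Proof.* *Step 1: the terms can be made constant on strips.* Fix $j$. Call $m\in\Lambda_{j-1}$ and $m'\in\Lambda_j$ *compatible* if $-m-m'$ is a sum of labels of the other two gaps.

The bipartite graph of compatible labels is connected. For $j\ne3$, (13) shows that every label is compatible with the label $0$ on the other side. For $j=3$, all pairs with $|m+m'|\le130$ are compatible. Consecutive labels of $\Lambda_2$ then have a common neighbor, and every label of $\Lambda_3$ has a neighbor.

Let $(c,a)$ and $(a,b)$ lie in strips of gaps $j-1$ and $j$ with compatible labels. Their deviations from these labels sum to less than $2\eta$ in absolute value. Sharing the opposite deviation equally between the other two gaps completes $(c,a,b)$ to a point of $\mathcal T_4$. This point remains in $\mathcal T_4$ when $a$ varies slightly. Hence $\varphi_{j-1}(c,\cdot)+\varphi_j(\cdot,b)$ is constant near $a$.

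By connectivity, any two of the functions $\varphi_j(\cdot,b)$ and $-\varphi_{j-1}(c,\cdot)$, with $(a,b)$ and $(c,a)$ in arbitrary strips, differ by a constant near $a$. In particular, the functions $\varphi_j(\cdot,b)$ on the intervals $(b-\eta,b+\eta)$ differ by constants on overlaps. Adjusting these constants glues them into one function $g_j:\mathbb R\to\mathbb R$.

Replace each $\varphi_j(a,b)$ by

$$\varphi_j(a,b)-g_j(a)+g_{j+1}(b).$$

The sum is unchanged. On each strip, the new term is locally constant in each variable separately. Any two points of a strip are joined by horizontal and vertical segments within it, so the term is a constant $\omega_j(m)$ there.

*Step 2: the constants are linear in the labels.* We have $\sum_j\omega_j(m_j)=0$ whenever $\sum_jm_j=0$. After shifting the terms by constants with sum zero, we may assume $\omega_j(0)=0$.

Let $\{j,l\}$ be mixed, put $s=p_jp_l$, and suppose $m,m+s\in\Lambda_j$. The other two gaps also form a mixed pair, so $-m$ is a sum of their labels. Comparing $(m_j,m_l)=(m,0)$ with $(m+s,-s)$ gives

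$$\omega_j(m+s)-\omega_j(m)=-\omega_l(-s).\tag{14}$$

Thus the sequence of increments of $\omega_j$ between consecutive labels has period $p_l$. Each $j$ has two mixed partners $l$, so this sequence has two coprime periods. It has at least $28$ terms, which exceeds the sum of these periods. By the Fine–Wilf theorem [19], such a sequence is constant. Hence $\omega_j(m)=\lambda_jm$. By (14), $\lambda_j=\lambda_l$ for every mixed pair, so all four slopes agree. ∎

Define the open set

$$\mathcal D=\Bigl\{\xi\in\mathbb R^4:\ \max_j|z_j-m_j|<1\text{ for some labels with }\sum_jm_j=0\Bigr\}.$$

Since $\sum_jz_j=0$ and $4\eta<1$, the labels of any point of $\mathcal T_4$ sum to zero. Hence $\mathcal T_4\subset\mathcal D$, and $\mathcal T_4$ has positive distance from the complement of $\mathcal D$.

**Lemma 4.** Let $U\ge0$ be as in Lemma 3. For every $\xi\in\partial\mathcal D$, there are points $\xi'\notin\overline{\mathcal D}$ and $\xi''$ such that

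$$U(\xi)\ge U(\xi')+U(\xi''),\qquad \max_l\mathrm{dist}(z_l(\xi''),A_l)\ge0.09.$$

*Proof.* Choose labels $m_j$ with sum zero such that $|z_j-m_j|\le1$ for all $j$, with equality for some $j_0$. In particular, $z_{j_0}$ is an integer. Normalize the terms as in Lemma 3.

If $\lambda\ge0$, let $k_j$ be the largest integer strictly below $z_j+3\eta$. Then $k_{j_0}=z_{j_0}$, and $k_j\ge z_j-0.28$ for the other three gaps. Thus the integer $\sum_jk_j$ is at least $-0.84$, and so it is nonnegative. If $\lambda<0$, take the smallest integer strictly above $z_j-3\eta$ instead. In both cases,

$$k_{j_0}=z_{j_0},\qquad |z_j-k_j|<3\eta,\qquad |k_j|\le301,\qquad \lambda\sum_jk_j\ge0.$$

For each $j$, the other three gaps include a mixed pair. By (13), they have labels with sum $-k_j$. Define $\xi^{(j)}$ by keeping $\xi_j$ and $\xi_{j+1}$ and setting each other gap equal to its chosen label minus $(z_j-k_j)/3$. The four gaps sum to zero, and the three new gaps lie in their strips. Therefore

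$$U(\xi^{(j)})=\varphi_j(\xi_j,\xi_{j+1})-\lambda k_j.$$

Summing over $j$ gives

$$\sum_jU(\xi^{(j)})=U(\xi)-\lambda\sum_jk_j\le U(\xi).\tag{15}$$

Put $\xi'=\xi^{(j_0)}$. Suppose that $\xi'\in\overline{\mathcal D}$, with labels $m'_j$ of sum zero. Distinct labels of a gap differ by at least $2>1+\eta$. For $j\ne j_0$, the label $m'_j$ must therefore be the one used to construct $\xi'$. It follows that $m'_{j_0}=k_{j_0}=m_{j_0}\pm1$, which is not a multiple of $p_{j_0}$. Hence $\xi'\notin\overline{\mathcal D}$.

The three deviations $z_l-m_l$ with $l\ne j_0$ sum to $\pm1$, so one of them satisfies $\frac13\le|z_l-m_l|\le1$. For this $l$, we have $\mathrm{dist}(z_l,A_l)\ge\frac13-\eta>0.09$. Put $\xi''=\xi^{(l)}$, and drop the other two nonnegative terms in (15). ∎

We now prove Theorem 3. Let $V$ be an objective function for $(G,\mathcal T^*)$, and define

$$\mathcal U=\{X:(\xi_1,\dots,\xi_4)\in\mathcal D\},\qquad \mu=\inf_{\partial\mathcal U}V,$$

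$$\alpha=\inf\Bigl\{V(X):\max_l\mathrm{dist}(z_l,A_l)\ge0.09\Bigr\}.$$

By (2), $\alpha>0$. Choose $X\in\partial\mathcal U$ with $V(X)<\mu+\alpha$, and freeze all its entries except $\xi_1,\dots,\xi_\ell$.

Because the cycle is chordless, each clique meets it in at most two nodes, which are then consecutive. The restriction of $V$ is thus a sum of functions of consecutive variables on the cycle. Let $U(\xi_1,\dots,\xi_4)$ be its infimum over $\xi_5,\dots,\xi_\ell$; no infimum is needed if $\ell=4$. This infimum affects only the terms on the path from $4$ through $\ell$ to $1$. Hence $U$ has the form in Lemma 3. It is also finite and nonnegative, and it vanishes on $\mathcal T_4$.

Lemma 4 gives $\xi'\notin\overline{\mathcal D}$ with

$$U(\xi')\le V(X)-\alpha<\mu.$$

Consequently, the open set

$$\mathcal O=\{X'\notin\overline{\mathcal U}:V(X')<\mu\}$$

is nonempty. It has positive distance from $\mathcal T^*$. A continuous path that starts in $\mathcal O$ with $V$ nonincreasing cannot meet $\partial\mathcal U$, so it stays in $\mathcal O$. Thus $\mathcal O$ is a trap.

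If $V$ is proper, it attains its minimum on the closed $\Gamma$-invariant complement of $\mathcal U$. This minimum is below $\mu$, so it is attained in $\mathcal O$, at a local minimizer of $V$. ∎

### F. Proof of Theorem 5

*Equilibria.* Each $F_i$ depends only on the agents that $i$ observes in (7). Suppose that $z_1\in A_1$ and $z_4\in A_4$. Then $\xi_4-\xi_2=-z_1-z_4$ is within $2\eta<\frac12$ of an integer in $[-200,200]$, and this integer is $k$. Any feasible labels $m,m'$ of gaps 2 and 3 must sum to $k$. The corresponding interval of $F_3$ is exactly

$$(\xi_2+m+[-\eta,\eta])\cap(\xi_4-m'+[-\eta,\eta]).$$

Hence $F_3=\{\xi_3:z_2\in A_2,\ z_3\in A_3\}$ in this case. It follows that all agents rest precisely on $\mathcal T^*$.

*Existence.* Since (7) is acyclic, the equations can be solved one at a time. Each has the form $\dot\xi=f(t,\xi)-\xi$. Here $f$ is Borel measurable, bounded on finite time intervals, and nondecreasing and left-continuous in $\xi$. Iterate the map

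$$\xi(\cdot)\longmapsto e^{-t}\xi^0+\int_0^te^{s-t}f(s,\xi(s))\,ds,$$

starting from a sufficiently negative constant function. The iterates increase and are bounded on the time interval. By left-continuity, their limit is a solution with initial value $\xi^0$.

*Convergence and stability.* Put $e_1=0$ and $e_i=\mathrm{dist}(\xi_i,F_i)$, so that $|\dot\xi_i|=e_i$. In the Hausdorff metric, $F_i$ is a Lipschitz function of the observed coordinates. For $i=3$, this holds as long as $k$ is constant. Comparing with the current nearest point gives, almost everywhere,

$$\dot e_i\le-e_i+c\sum_{j\text{ observed by }i}e_j\tag{16}$$

for some constant $c$.

No agent observes agent 3. By induction along (7), all other agents converge exponentially, and their limits satisfy $z_1\in A_1$, $z_4\in A_4$, and $\xi_4=\dots=\xi_\ell$. Since $2\eta<\frac12$, the integer $k$ is eventually constant. From then on, (16) also holds for agent 3. Thus the whole state converges to a point of $\mathcal T^*$.

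If the initial state is close to $\mathcal T^*$, all $e_i(0)$ are small. Agents 2 and 4 then move so little that $k$ never changes. Integrating (16) bounds the length of the trajectory by a constant times $\sum_ie_i(0)$, which proves Lyapunov stability. ∎
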